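# A Short Proof of the Error Bounds for Game-Based Verification of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wicker, Ruan, Huang and Kwiatkowska showed that two measures of robustness of a Lipschitz network, the *maximum safe radius* and *feature robustness*, can be computed on a finite grid to within half the diameter of a grid cell, provided the confidence margins on the grid are large enough. We give a short proof of both bounds, with the same margin condition and the same constant. The network enters through one comparison of two confidences. The max–min recursion defining feature robustness turns out to be decided in its first round, so the second bound follows from the first. We also recover the guarantee for the associated two-player games, except in one boundary case, where we show that it is false.

## 1. Introduction

A neural network may change its decision when its input is perturbed only slightly [1]. To rule this out near a given input, a verifier must account for infinitely many perturbations. The approach of Wu et al. [2] uses Lipschitz continuity to replace them with a finite grid. Its main result [2, Theorems 1 and 2] bounds the resulting error for two problems. The *maximum safe radius* is the distance to the nearest adversarial example. *Feature robustness* is the distance an attacker must travel when an opponent decides, round by round, which feature may be changed.

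The proof in [2] introduces *misclassification aggregators* and uses five lemmas. These include a covering of the neighbourhood by small balls, a Lipschitz estimate for the minimum confidence margin, and a separate argument by contradiction for each problem. Two further theorems transfer the bounds to games.

In this paper, we replace this development with two observations.

1. If an adversarial example is rounded to the grid, it stays adversarial or leaves the neighbourhood. Coordinates that were unperturbed remain so.
2. The opponent can name the same feature for ever, while the attacker can finish in one move. Hence feature robustness is just the largest safe radius of a single feature.

Both error bounds follow for every $L_k$ norm with $1\le k\le\infty$, and no result from [2] or elsewhere is assumed. The statements in [2] need conventions on ties, on clipping and on the value reported when no adversarial example is found. We make these explicit and show by example why each is needed.

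Section 2 fixes notation, and Section 3 contains the whole proof of the main result. Section 4 treats the games and Section 5 gives the examples. Earlier work is discussed in Section 6, and Section 7 concludes.

## 2. Preliminaries

A network $N$ has input dimensions $P_0=\{1,\dots,n\}$, input domain $\mathrm D=[0,1]^n$ and a finite set $C$ of classes. Its confidence in class $b$ at input $x$ is $N(x,b)$, and $N(x)$ is a class of highest confidence. Throughout, we fix an input $\alpha$, a target class $c\ne N(\alpha)$, a radius $d>0$ and a magnitude $\tau\in(0,1]$.

### 2.1. Distance Metric and Lipschitz Continuity

We write $\|\cdot\|$ for the $L_k$ norm and put $\eta=\{x\in \mathrm D:\|x-\alpha\|\le d\}$. The network is assumed to be *Lipschitz*: there are constants $\hbar_b>0$ with

$$|N(x,b)-N(y,b)|\le \hbar_b\|x-y\|\qquad(x,y\in\mathrm D,\ b\in C).$$

The set of *adversarial examples* is

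$$adv=\{x\in\eta: N(x,c)>N(x,b)\text{ for all }b\ne c\}.$$

Thus a tie is not a change of class, as in the proof of [2, Lemma 6].

### 2.2. Input Manipulations

For $X\subseteq P_0$ and $\psi:P_0\to\mathbb Z$, the *manipulation* $\delta_{\tau,X,\psi}$ adds $\psi(i)\tau$ to each coordinate $i\in X$ and clips the result to $[0,1]$. It is *atomic* if it acts on one coordinate, with $\psi(i)=\pm1$. The manipulations of $\alpha$ form the finite grid

$$\Gamma=\prod_{i\in P_0}\Gamma_i,\qquad \Gamma_i=\big((\alpha[i]+\tau\mathbb Z)\cap[0,1]\big)\cup\{0,1\}.$$

The *grid inputs* are the elements of $G=\Gamma\cap\eta$. As in the proofs in [2], they are thus identified with the manipulated inputs in $\eta$. A full grid cell has diameter $d(k,\tau)=n^{1/k}\tau$, where $1/\infty=0$, and we put

$$r=\tfrac12\,d(k,\tau).$$

Failure to find an adversarial example is reported by a number $d^\epsilon=d+\epsilon$ just above $d$. We take $\epsilon>0$ small enough that every point of the finite set $\Gamma\setminus\eta$ is at distance at least $d^\epsilon$ from $\alpha$.

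### 2.3. Feature-Based Partitioning

The *features* $\lambda\in\Lambda$ of $\alpha$ partition $P_0$ into non-empty sets $P_\lambda$. For $X\subseteq P_0$, the *slice* $\mathrm D_X$ consists of the inputs that agree with $\alpha$ outside $X$. In subscripts we abbreviate $P_\lambda$ to $\lambda$.

## 3. Problem Statement and Error Bounds

Let $g(x,a)=\min_{b\ne a}\{N(x,a)-N(x,b)\}$. The hypothesis of [2] is

$$d(k,\tau)\le\frac{2\,g(p,N(p))}{\max_{b\ne N(p)}(\hbar_{N(p)}+\hbar_b)}\qquad\text{for all }p\in G.\tag{H}$$

We use only its immediate consequence

$$N(p,a)-N(p,b)\ge(\hbar_a+\hbar_b)\,r\qquad(p\in G,\ a=N(p),\ b\ne a).\tag{1}$$

In particular there are no ties on $G$, so a grid input $p$ is adversarial exactly when $N(p)=c$.

### 3.1. The Maximum Safe Radius Problem

**Definition 1 (Maximum Safe Radius).** For $X\subseteq P_0$, let

$$\begin{aligned}
\mathtt{MSR}_X&=\inf\{\|x-\alpha\|:x\in adv\cap \mathrm D_X\},\\
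\mathtt{FMSR}_X&=\inf\{\|x-\alpha\|:x\in adv\cap \mathrm D_X\cap\Gamma\},
\end{aligned}$$

where $\inf\emptyset=d^\epsilon$. The *maximum safe radius* $\mathtt{MSR}$ and its finite version $\mathtt{FMSR}$ are the case $X=P_0$.

All these numbers are at most $d^\epsilon$. For $X=P_0$, the following is [2, Theorem 1].

**Theorem 1.** *If (H) holds, then $\mathtt{MSR}_X\le\mathtt{FMSR}_X\le\mathtt{MSR}_X+r$ for every $X\subseteq P_0$.*

**Proof:** The first inequality is clear, and so is the second if $adv\cap\mathrm D_X$ is empty. Otherwise take $x\in adv\cap\mathrm D_X$ and round each $x[i]$ to a nearest element of $\Gamma_i$. Each coordinate moves by at most $\tau/2$, and those outside $X$ do not move. We obtain $p\in\Gamma\cap\mathrm D_X$ with $\|x-p\|\le r$.

If $p\notin\eta$, then $\|p-\alpha\|\ge d^\epsilon$. If $p\in\eta$, then $p$ is adversarial, because $a=N(p)\ne c$ would give, by (1),

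$$N(x,a)-N(x,c)\ \ge\ N(p,a)-N(p,c)-(\hbar_a+\hbar_c)\,r\ \ge\ 0,$$

contrary to $x\in adv$. In both cases $\mathtt{FMSR}_X\le\|p-\alpha\|\le\|x-\alpha\|+r$. Take the infimum over $x$. $\square$

### 3.2. The Feature Robustness Problem

We state the max–min recursions of [2, Definitions 11 and 12] round by round. The neighbourhood and the features remain those of $\alpha$ throughout.

**Definition 2 (Feature Robustness).** A *run* starts at $\alpha$ and stops as soon as its current input $x$ is adversarial. Until then, each round begins with Player I naming a feature $\lambda$.

- If no move from $x$ within $\lambda$ leads to $adv$, the run stops with a final charge of $d^\epsilon$.
- Otherwise Player II makes a move within $\lambda$, to an input $y$ of its choice, and is charged $\|y-x\|$.

The *cost* of a run is the sum of its charges, or $\infty$ if it never stops. In the continuous problem, a move within $\lambda$ may lead to any $y\in\eta\setminus\{x\}$ that agrees with $x$ outside $P_\lambda$. In the finite problem, it is any manipulation $\delta_{\tau,X,\psi}$ with $X\subseteq P_\lambda$. The respective values $\mathtt{FR}$ and $\mathtt{FFR}$ are the supremum, over strategies of Player I, of the infimum of the cost over strategies of Player II.

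Intuitively, only the first round matters. The next lemma makes this precise, and needs neither (H) nor Lipschitz continuity.

**Lemma 1.** $\ \max_\lambda\mathtt{MSR}_\lambda=\mathtt{FR}\le\mathtt{FFR}\le\max_\lambda\mathtt{FMSR}_\lambda$.

**Proof:** Let Player I name the same $\lambda$ in every round. In either problem the run stays in $\mathrm D_\lambda$. If it ends in $adv$, it costs at least $\mathtt{MSR}_\lambda$ by the triangle inequality. Otherwise it costs at least $d^\epsilon\ge\mathtt{MSR}_\lambda$. So both $\mathtt{FR}$ and $\mathtt{FFR}$ are at least $\max_\lambda\mathtt{MSR}_\lambda$.

Conversely, let $\lambda$ be the first feature named by any strategy of Player I. The adversarial examples one move away form the set $adv\cap\mathrm D_\lambda$ in the continuous problem, and $adv\cap\mathrm D_\lambda\cap\Gamma$ in the finite one. If this set is empty, the run costs $d^\epsilon$. If not, Player II can end the run at any point $y$ of it, at cost $\|y-\alpha\|$. So $\mathtt{FR}\le\max_\lambda\mathtt{MSR}_\lambda$ and $\mathtt{FFR}\le\max_\lambda\mathtt{FMSR}_\lambda$. $\square$

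This gives [2, Theorem 2] and completes the proof of the main result.

**Theorem 2.** *If (H) holds, then $\mathtt{FR}\le\mathtt{FFR}\le\mathtt{FR}+r$.*

**Proof:** By Lemma 1 and Theorem 1,

$$\mathtt{FR}\le\mathtt{FFR}\le\max_\lambda\mathtt{FMSR}_\lambda\le\max_\lambda\mathtt{MSR}_\lambda+r=\mathtt{FR}+r.\qquad\square$$

The same proofs cover non-targeted safety, where $adv$ is replaced by its union over all $c\ne N(\alpha)$: in Theorem 1, take $c$ to be the class of $x$.

They also sharpen Theorem 2. Rounding in $\mathrm D_\lambda$ moves at most $|P_\lambda|$ coordinates, so $n$ can be replaced by $\max_\lambda|P_\lambda|$ in both the hypothesis and the error. Moreover, the hypothesis is needed only on the slices $\mathrm D_\lambda$.

## 4. Guarantees for the Game-Based Approach

### 4.1. The Two-Player Turn-Based Game

The game of [2] also starts at $\alpha$. In each round Player I names a feature, and Player II applies one *atomic* manipulation within it. A play ends on entering $adv$ or on leaving $\eta$.

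A play ending at $x\in adv$ has reward $\|x-\alpha\|$. In [2], a play that leaves $\eta$ receives a number above $d$, which is identified with $d^\epsilon$ in Theorems 3 and 4 there. We accordingly give it reward $d^\epsilon$, and do the same for infinite plays.

Player II minimises the reward. The value is $val_{\rm coop}$ if Player I also minimises, and $val_{\rm comp}$ if Player I maximises. The bounds below hold play by play, so it does not matter whether randomisation is allowed.

### 4.2. Safety Guarantees

Each $p\in G$ can be reached from $\alpha$ by atomic manipulations that move every coordinate monotonically. We call this a *direct path*. Its points belong to $G$ and are no further from $\alpha$ than $p$ is. We say that (H) is *strict* if its inequality is strict at every grid input.

**Lemma 2.** *Suppose that (H) holds, and that either $n^{1/k}>1$ or (H) is strict. Then every grid input has class $N(\alpha)$, and hence $\mathtt{FMSR}=d^\epsilon$.*

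**Proof:** Otherwise some direct path has consecutive points $p,q$ with $a=N(p)\ne N(q)=b$. Adding (1) at $p$ and at $q$ gives

$$2r(\hbar_a+\hbar_b)\le\big(N(p,a)-N(q,a)\big)+\big(N(q,b)-N(p,b)\big)\le\tau(\hbar_a+\hbar_b).$$

Thus $n^{1/k}=2r/\tau\le1$, with strict inequality if (H) is strict. In either case this is a contradiction. $\square$

We can now derive the guarantee of [2, Corollary 1].

**Corollary 1.** *Suppose that (H) holds. Then:*

*(a) $\mathtt{MSR}\le val_{\rm coop}\le\mathtt{MSR}+r$;*

*(b) $\mathtt{FR}\le val_{\rm comp}\le\mathtt{FR}+r$, provided that $k<\infty$, or $n=1$, or (H) is strict.*

**Proof:** (a) Every reward lies in $[\mathtt{MSR},d^\epsilon]$. If there is an adversarial grid input, the players can follow a direct path to a nearest one. So $val_{\rm coop}\le\mathtt{FMSR}$ in all cases, and Theorem 1 applies.

(b) If $n=1$, there is only one feature and this is (a). Otherwise Lemma 2 applies. By repeating one feature, Player I secures $\max_\lambda\mathtt{MSR}_\lambda=\mathtt{FR}$. Since $\mathtt{MSR}\le\mathtt{MSR}_\lambda$ for every $\lambda$,

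$$\mathtt{FR}\le val_{\rm comp}\le d^\epsilon=\mathtt{FMSR}\le\mathtt{MSR}+r\le\mathtt{FR}+r.\qquad\square$$

The proviso in (b) does not appear in [2]. Example 4 shows that it cannot be dropped.

## 5. Examples

Each example has two classes $a$ and $c$, with

$$N(x,a)=\tfrac12(1+f(x)),\qquad N(x,c)=\tfrac12(1-f(x)),\qquad \hbar_a=\hbar_c=\tfrac12,$$

where $f:\mathrm D\to[-1,1]$ is piecewise linear and $1$-Lipschitz. Then $adv=\{x\in\eta:f(x)<0\}$, and (H) says that $|f|\ge r$ on $G$. The first three examples have $n=1$ and explain the conventions of Section 2.

**Example 1 (Ties).** Let $\alpha=0$, $\tau=0.2$, $d=1$ and $f(x)=\min\{|x-0.1|,\ 0.9-x\}$. Then (H) holds with $r=0.1$, and $\mathtt{FMSR}=1$. Awarding the tie at $0.1$ to $c$ would give $\mathtt{MSR}=0.1$ and violate the bound. When (H) is strict, ties may be broken arbitrarily, because the displayed inequality in the proof of Theorem 1 becomes strict.

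**Example 2 (Clipping).** Let $\alpha=0.2$, $\tau=0.3$, $d=1$ and $f(x)=\min\{|x-0.03|-0.02,\ 0.65-x\}$. Then $|f|\ge r=0.15$ at the unclipped grid inputs $0.2$, $0.5$ and $0.8$. However, $adv=(0.01,0.05)\cup(0.65,1]$, so $\mathtt{MSR}=0.15$ and $\mathtt{FMSR}=0.6$. Thus (H) must include the clipped points.

**Example 3 (The value $d^\epsilon$).** Let $\alpha=0$, $\tau=0.5$, $d=0.4$ and $f(x)=0.3-x$. Then $G=\{0\}$, (H) holds with $r=0.25$, and $\mathtt{MSR}=0.3$. Since $\mathtt{FMSR}=d^\epsilon$, the bound would fail for large $\epsilon$. Here the balls of radius $r$ about the grid inputs do not cover $\eta$, contrary to [2, Lemma 4]. This is why our proof allows the rounded point to leave $\eta$.

**Example 4 (The competitive game).** Let $n=2$, $k=\infty$, $\alpha=(0,0)$, $\tau=0.2$ and $d=0.8$, with each dimension a feature. Put $u=(0.4,0)$, $v=(0,0.4)$ and

$$f(x)=\min\{\|x-u\|,\|x-v\|\}-0.1.$$

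Then (H) holds with $r=0.1$, and $u,v$ are the only adversarial grid inputs. Each feature has $\mathtt{MSR}_\lambda=0.3$ and $\mathtt{FMSR}_\lambda=0.4$, so the bound of Theorem 1 is attained. By Lemma 1, $\mathtt{FR}=0.3$ and $\mathtt{FFR}\le0.4$.

All plays stay in $\Gamma$. As $u$ and $v$ are four atomic moves apart, no grid point is one move from both. At every non-terminal state, Player I can therefore name a feature that offers no atomic move into $adv$. Hence $val_{\rm comp}=d^\epsilon>0.8$, whereas $\mathtt{FR}+r=0.4$. In particular, the identity $val_{\rm comp}=\mathtt{FFR}$ of [2, Theorem 4] fails here.

## 6. Related Work

### 6.1. Discretisation and Games

The two problems, the hypothesis (H) and the error bounds are due to Wu et al. [2]. Passing from an adversarial example to a nearby grid point is also their idea, and our proof of Theorem 1 is a direct form of it. The grid, the aggregators and the game originate with Wicker, Huang and Kwiatkowska [3].

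Wu and Kwiatkowska [4] carry the bound on the maximum safe radius over to videos, again through a covering by small balls. They let the finite radius be $d+\epsilon$, for small $\epsilon$, whenever no grid point is adversarial, and we have followed them.

The quantity $\max_\lambda\mathtt{MSR}_\lambda$ appears in [2, Example 1] as a simpler variant of feature robustness, and per-feature radii are used in the experiments there. Lemma 1 shows that this variant equals the full problem. We have not found this equality, Lemma 2 or Example 4 in the literature.

### 6.2. Lipschitz Continuity and Margins

It is standard that a margin divided by a Lipschitz constant is a safe radius; see Hein and Andriushchenko [5] and Tsuzuku, Sato and Sugiyama [6]. Comparing two classes at a time, as we do, is the method of [5]. The form with a sum of two per-class constants is also used by Leino, Wang and Fredrikson [7]. We claim no novelty for that inequality.

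## 7. Conclusion

Both error bounds of [2] follow from rounding within a slice, once feature robustness is recognised as a maximum of safe radii of slices. The guarantee for the games needs no analysis of optimal strategies. It can fail only for the competitive game in $L_\infty$, with $n\ge2$ and equality somewhere in (H).

Lemma 2 also clarifies what the bounds provide. For $n\ge2$ and $k<\infty$, the hypothesis itself excludes adversarial grid inputs, so the result amounts to a certificate that no adversarial example lies within distance $d-r$ of $\alpha$.
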